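# TU-games with utilities: the limits of characterization by essential coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider superadditive balanced games given by their essential coalitions, and utility functions that vanish at zero. For a subadditive utility function $\mathbf u$ and a complement-closed family $\mathcal E$, we determine the smallest characterization set for the $\mathbf u$-prenucleolus that serves all such games with essential coalitions in $\mathcal E$. For efficiently computable weights depending on coalition size, we decide exactly when polynomially many essential coalitions make the weighted prenucleolus computable in polynomial time, assuming a non-uniform Exponential Time Hypothesis. Computing the percapita prenucleolus is strongly NP-hard even for totally balanced games with linearly many essential coalitions.

## 1 Introduction

The prenucleolus (Schmeidler, 1969) is defined by the excesses of exponentially many coalitions. Some $2n-2$ of them suffice to determine it (Reijnierse and Potters, 1998), but the difficulty lies in finding such a *characterization set*. Huberman (1980) proved that in a balanced game the essential coalitions form one. A short list of essential coalitions therefore gives a polynomial algorithm.

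This theorem fails for the percapita prenucleolus. Solymosi (2019) gave an example, and showed that the dually essential coalitions can be used instead. Dornai and Pintér (2024) applied a utility function $u_S$ to the excess of each coalition $S$, and proved that the resulting $\mathbf u$-prenucleolus of a $\mathbf u$-balanced game is characterized by its $\mathbf u$-essential coalitions. Dornai and Pintér (2025) added a dual version. The two main applications in the first paper are the percapita prenucleolus of balanced games and the prenucleolus of non-balanced games. It gives a polynomial bound on the characterization set for assignment games with the reciprocal percapita utility.

On the negative side, the percapita nucleolus is NP-hard for spanning tree games (Faigle, Kern and Paulusma, 2000) and flow games (Kern and Paulusma, 2009). In those classes the ordinary nucleolus is hard too, so these results do not measure the effect of the utility function.

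In this paper we ask how far any generalization of Huberman's theorem can go. We take superadditive balanced games given by their essential coalitions, where the ordinary prenucleolus is easy, and utilities with $u_S(0)=0$. The answers rest on one notion, that of a *$\mathbf u$-critical system* of coalitions.

First, we consider characterization sets that serve all games whose essential coalitions lie in a family $\mathcal E$. If $\mathbf u$ is subadditive and $\mathcal E$ is closed under complements, the unions of critical systems form the unique smallest such set (Theorem 11). For size-dependent utilities, the worst-case size is polynomial in $|\mathcal E|$ exactly when a rank $\rho$ is finite. In the subadditive case the exponent is $\rho+1$ (Theorem 13). These results are unconditional.

Second, we allow arbitrary algorithms, and hence characterization sets that depend on the values of the game, as the $\mathbf u$-essential coalitions do. For utilities $t/q_{|S|}$ with efficiently computable weights we define a parameter $\kappa(n)$. With polynomially many essential coalitions, time $2^{O(\kappa(n))}$ suffices, up to polynomial factors (Theorem 15). Under a non-uniform Exponential Time Hypothesis, time $2^{\Omega(\kappa(n))}$ is necessary for totally balanced games with $2n$ players, again up to polynomial factors (Theorem 18). Moreover, unless P = NP, neither application mentioned above admits a characterization set that can be listed in polynomial time. This holds even with linearly many essential coalitions and efficiently computable coalition values (Theorems 19 and 20).

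Section 2 fixes the notation, and Section 3 introduces critical systems. Section 4 treats common characterization sets. Sections 5 and 6 give the algorithm and the lower bound, Section 7 discusses the two applications, and Section 8 concludes.

## 2 Preliminaries

Let $N$ be a set of $n\ge2$ players, and let $\mathcal P^*$ be the family of its nonempty proper subsets. A *game* is a function $v\colon2^N\to\mathbb R$ with $v(\emptyset)=0$. We write $x(S)=\sum_{i\in S}x_i$ and $e(S,x)=v(S)-x(S)$. A *preimputation* is a vector $x$ with $x(N)=v(N)$, and the *core* consists of the preimputations with no positive excess. A game is *balanced* if its core is nonempty, and *totally balanced* if all its subgames are balanced. A family of coalitions is *balanced* if $\chi_N$ is a combination of its characteristic vectors with strictly positive coefficients.

Following Dornai and Pintér (2024), a *utility function* $\mathbf u=(u_S)_{S\in\mathcal P^*}$ consists of continuous, strictly increasing functions on $\mathbb R$ with a common range. **We assume throughout that $u_S(0)=0$.** Put
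$$f_S(x)=u_S(e(S,x)),\qquad \mathcal D(\alpha,x)=\{S\in\mathcal P^*: f_S(x)\ge\alpha\}.$$
For $\mathcal C\subseteq\mathcal P^*$, let $N^*_{\mathbf u}(v,\mathcal C)$ be the set of preimputations that lexicographically minimize the non-increasing rearrangement of $(f_S(x))_{S\in\mathcal C}$. We use the following form of Kohlberg's criterion.

**Theorem 1** (Maschler, Potters and Tijs, 1992; Dornai and Pintér, 2024, Sections 6–7). *A preimputation $x$ lies in $N^*_{\mathbf u}(v,\mathcal C)$ if and only if $\mathcal C\cap\mathcal D(\alpha,x)$ is empty or balanced for every $\alpha$. The set $N^*_{\mathbf u}(v,\mathcal C)$ is nonempty if $\mathcal C$ is balanced. For each $S\in\mathcal C$, the payoff $x(S)$ is constant on this set.*

The unique element $\nu=\nu(v)$ of $N^*_{\mathbf u}(v,\mathcal P^*)$ is the *$\mathbf u$-prenucleolus*. It lies in the core if $v$ is balanced. A family $\mathcal C$ is a *characterization set* for $v$ if $N^*_{\mathbf u}(v,\mathcal C)=\{\nu\}$.

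**Lemma 2.** *Let $\mathcal R\subsetneq\mathcal P^*$, and let $y$ be a preimputation with $y(R)=\nu(R)$ for all $R\in\mathcal R$. Then $\max_{S\notin\mathcal R}f_S(\nu)\le\max_{S\notin\mathcal R}f_S(y)$.*

*Proof.* Deleting common entries from two sorted vectors preserves their lexicographic order. ∎

The letter $\mathcal E$ always denotes a subfamily of $\mathcal P^*$ containing the singletons. A coalition $S\in\mathcal P^*$ is *essential* if $v(S)$ exceeds the total value of every partition of $S$ into at least two parts. Let $\mathcal G(\mathcal E)$ be the class of superadditive balanced games whose essential coalitions lie in $\mathcal E$. In such a game, by induction, every $S\in\mathcal P^*$ has a partition $\Pi\subseteq\mathcal E$ with
$$v(S)=\sum_{T\in\Pi}v(T).\tag{1}$$
Thus the constraints of $\mathcal E$ define the core, and the values on $\mathcal E\cup\{N\}$ determine $v$. In algorithmic statements these coalitions and their rational values are the input, as in Conitzer and Sandholm (2003).

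Our examples are built as follows. Give real *weights* $w(T)$ to a subfamily of $\mathcal P^*$ containing the singletons, whose members we call *generators*. The *generated game* has $v(N)=0$, and for $R\in\mathcal P^*$ the value $v(R)$ is the largest weight of a partition of $R$ into generators. Its essential coalitions are generators. If $w\le0$, it is superadditive and $0$ lies in its core.

A *certificate* for $R\in\mathcal P^*$ is a partition of $R$ into generators, together with a vector $x\in\mathbb R^R$ such that $x(T)\ge w(T)$ for all generators $T\subseteq R$, with equality on the partition. It shows that the partition is optimal and that the subgame on $R$ is balanced.

A certificate exists if the generators inside $R$ are laminar, that is, pairwise nested or disjoint. Indeed, start from $x_i=w(\{i\})$ and visit the generators in order of size. Whenever $x(T)<w(T)$, raise one coordinate in $T$ until equality holds.

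## 3 The $\mathbf u$-critical systems

For disjoint coalitions $T_i$, write $T_I=\bigcup_{i\in I}T_i$.

**Definition 3.** Let $T_0,\dots,T_r$, $r\ge0$, be disjoint nonempty coalitions with union $S\ne N$. The system $(T_0;T_1,\dots,T_r)$ is *$\mathbf u$-critical* if there is $t<0$ such that
$$u_S(t)>u_{T_0\cup T_I}(t)\qquad\text{for all } I\subsetneq\{1,\dots,r\}.$$
Its *head* is $T_0$ and its *tail* is $\{T_1,\dots,T_r\}$. Let $\mathcal C_{\mathbf u}(\mathcal E)$ be the family of unions of critical systems with members in $\mathcal E$.

Taking $r=0$ shows that $\mathcal E\subseteq\mathcal C_{\mathbf u}(\mathcal E)$. A critical system stays critical when two of its members are merged.

**Definition 4.** A utility function is *subadditive* if $u_{S\cup T}(s+t)\le\max\{u_S(s),u_T(t)\}$ for all $s,t\le0$ and all disjoint $S,T\in\mathcal P^*$ with $S\cup T\ne N$.

For $u_S(t)=t/q_S$ this means $q_{S\cup T}\le q_S+q_T$. The identity, the percapita utility ($q_S=|S|$) and the reciprocal percapita utility ($q_S=1/|S|$) are subadditive.

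A *size-dependent* utility is a sequence $(u_k)_{k\ge1}$, applied to every player set by $u_S=u_{|S|}$. Criticality then depends only on the *pattern* $(a_0;a_1,\dots,a_r)$, where $a_i=|T_i|$. The *total* of the pattern is $k=\sum_{i=0}^r a_i$. For $u_k(t)=t/q_k$, a pattern is critical exactly when
$$q_k>q_{a_0+\sum_{i\in I}a_i}\qquad\text{for all } I\subsetneq\{1,\dots,r\}.\tag{2}$$

**Definition 5.** The *rank* $\rho$ of a size-dependent utility is the supremum of $r$ over its critical patterns. Given $n$, put $L=\lceil\log_2n\rceil$. The *cost* of a pattern is $\sum_{i=1}^r\min\{a_i,L\}$, and $\kappa(n)$ is the largest cost of a critical pattern with total less than $n$.

**Example 6.** Let $u_k(t)=t/q_k$.

- If $q$ is non-increasing, then $\rho=\kappa(n)=0$.
- If $q$ is strictly increasing, every pattern is critical. Hence $\rho=\infty$ and $\kappa(n)=n-2$.
- Fix $g\ge2$, and let $q_k=2$ if $g$ divides $k$ and $q_k=1$ otherwise. The pattern with $g$ entries equal to one is critical. Any $g$ integers have a nonempty subsum divisible by $g$, so $\rho=g-1$. This utility is subadditive.
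- Fix an integer $\beta\ge1$. Cut the positive integers into consecutive intervals, the $j$-th of length $\lceil\log_2(j+1)\rceil^\beta$. On the $j$-th interval, let $q$ increase strictly within $(1+\frac1{j+1},1+\frac1j]$. A pattern is critical exactly when $a_0$ and its total lie in the same interval. Hence $\rho=\infty$ and $\kappa(n)=\Theta(\log^\beta n)$.

The next lemma is the source of both of our upper bounds. The decomposition in part (b) has a precedent in the work of Faigle, Kern, Fekete and Hochstättler (1998) on the nucleon of matching games.

**Lemma 7.** *Let $v\in\mathcal G(\mathcal E)$, let $x$ lie in the core, and let $d\in\mathbb R^N\setminus\{0\}$. Let $S$ be an inclusion-minimal maximizer of $f_S(x)$ subject to $S\in\mathcal P^*$ and $d(S)\neq0$. Let $\Pi$ be a partition of $S$ as in (1).*

*(a) After one member is removed, $\Pi$ splits into three tails of critical systems, which may be empty.*

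*(b) If $\mathbf u$ is subadditive, then $\Pi$ is a critical system for a suitable choice of head.*

*Proof.* We may assume that $d(S)>0$ and $|\Pi|\ge2$. Put $t=e(S,x)$. By a *subunion* we mean a nonempty union of members of $\Pi$. Every member has non-positive excess, so (1) and superadditivity give $e(R,x)\ge t$ for every subunion $R$. By the choice of $S$,
$$u_R(t)\le f_R(x)<u_S(t)\qquad\text{for every subunion } R\ne S\text{ with } d(R)\ne0.\tag{3}$$
This applies to some member of $\Pi$, so $t\ne0$, and hence $t<0$.

(a) Call a subunion $R$ *high* if $u_R(t)\ge u_S(t)$. Then $S$ is high, and by (3) every other high subunion has $d(R)=0$. Suppose that $R$ is high, that $\Gamma\subseteq\Pi$ satisfies $\bigcup\Gamma\subsetneq R$, and that deleting a nonempty subfamily of $\Gamma$ from $R$ never leaves a high subunion. Then $\Gamma$ is the tail of a critical system with head $R\setminus\bigcup\Gamma$. We use this observation three times.

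Let $P=\{T\in\Pi:d(T)>0\}$, which is nonempty. Let $Q$ be a minimal nonempty subfamily of $P$ such that $S\setminus\bigcup Q$ is a high subunion. If there is none, let $Q=P$. Fix $T^*\in Q$.

- The family $\Pi\setminus P$ is a tail, with $R=S$, because deleting its members keeps $d$ positive.
- The family $Q\setminus\{T^*\}$ is a tail, with $R=S$, by the choice of $Q$.
- If $P\setminus Q$ is nonempty, then $R=S\setminus\bigcup Q$ is high and $d(R)=0$. Deleting members of $P\setminus Q$ from $R$ makes $d$ negative, so what remains is nonempty and not high. Thus $P\setminus Q$ is a tail.

These three families partition $\Pi\setminus\{T^*\}$.

(b) Let $T\in\Pi$. Since $t\le e(T,x)+e(S\setminus T,x)$, subadditivity gives $u_S(t)\le\max\{f_T(x),f_{S\setminus T}(x)\}$. By (3), $d(T)\in\{0,d(S)\}$. Hence exactly one member $T_0$ has $d(T_0)\ne0$. Now (3) applies to every proper subunion containing $T_0$, so $T_0$ can serve as the head. ∎

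## 4 The smallest common characterization set

A *common characterization set* for a class of games is a family that is a characterization set for each game in the class. By Huberman's theorem, $\mathcal E$ is one for $\mathcal G(\mathcal E)$ when $\mathbf u$ is the identity. Our first lemma adapts the span criterion of Granot, Granot and Zhu (1998).

**Lemma 8.** *Let $v\in\mathcal G(\mathcal E)$ and $\mathcal E\subseteq\mathcal C\subseteq\mathcal P^*$. Suppose that, for every core element $x$ and every $d\ne0$, the family $\mathcal C$ contains a maximizer of $f_S(x)$ subject to $d(S)\ne0$. Then $\mathcal C$ is a characterization set for $v$.*

*Proof.* A balanced family stays balanced when a coalition from its linear span is added: give the new coalition a small coefficient and adjust the others. In particular $\mathcal C$ is balanced, so $N^*_{\mathbf u}(v,\mathcal C)$ is nonempty. Let $x$ be any element of it. Comparison with a core element shows that $f_T(x)\le0$ for $T\in\mathcal E$, so $x$ lies in the core.

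Suppose that some $S\in\mathcal D(\alpha,x)$ is outside the span of $\mathcal C\cap\mathcal D(\alpha,x)$. Choose $d$ orthogonal to this span with $d(S)\neq0$. The maximizer supplied by the hypothesis lies in $\mathcal C\cap\mathcal D(\alpha,x)$, a contradiction. By Theorem 1 and the first sentence of the proof, every nonempty $\mathcal D(\alpha,x)$ is therefore balanced. Hence $x=\nu$. ∎

In the next two lemmata, $\mathcal E$ is closed under complements, and $\mathcal C$ is a common characterization set for the totally balanced games in $\mathcal G(\mathcal E)$.

**Lemma 9.** *Let $(T_0;T_1,\dots,T_r)$ be a critical system in $\mathcal E$ with union $S$. If $N\setminus T_0\in\mathcal C$, then $S\in\mathcal C$.*

*Proof.* Let $t<0$ be as in Definition 3, and put $\alpha=u_S(t)$. Since the range is common, there are $t'<0$ and $M>0$ with $u_{N\setminus T_0}(t')=\alpha$ and $u_R(-M)<\alpha$ for all $R$. Consider the game generated by
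$$w(T_0)=t,\qquad w(N\setminus T_0)=t',\qquad w(T_i)=w(N\setminus T_i)=0\quad(i\ge1),$$
with weight $-M$ on the remaining singletons. A proper coalition contains at most one of the sets $N\setminus T_i$, so the generators inside it are laminar. Thus the game is totally balanced and belongs to $\mathcal G(\mathcal E)$.

Let $\mathcal Z$ consist of the nonempty unions of $T_1,\dots,T_r$ and the sets $N\setminus T_i$, $i\ge1$. These coalitions have value $0$, and they receive $0$ throughout the core. The coalitions $T_0\cup T_I$ have value $t$, the coalition $N\setminus T_0$ has value $t'$, and all others have value at most $-M$. By criticality,
$$\mathcal D(\alpha,0)=\mathcal Z\cup\{S,N\setminus T_0\},$$
and the last two coalitions have $\mathbf u$-excess exactly $\alpha$ at $0$.

Lemma 2 with $\mathcal R=\mathcal Z$ and $y=0$ gives $\nu(S)\ge0$ and $\nu(N\setminus T_0)\ge0$. These payoffs sum to zero, so both vanish. Lemma 2 with $\mathcal R=\mathcal D(\alpha,0)$ now shows that no other coalition reaches $\alpha$ at $\nu$. Hence $\mathcal D(\alpha,\nu)=\mathcal D(\alpha,0)$.

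Take $a\in T_0$ and $b\notin S$. Each member of $\mathcal Z$ contains both or neither, while $N\setminus T_0$ contains only $b$. The family $\mathcal C\cap\mathcal D(\alpha,\nu)$ contains $N\setminus T_0$ and is balanced by Theorem 1. So it must contain $S$. ∎

**Lemma 10.** *We have $\mathcal E\subseteq\mathcal C$.*

*Proof.* Let $T\in\mathcal E$ and $T'=N\setminus T$. Put $\alpha=\min_Ru_R(-2n)$, and take $M\ge1$ with $u_R(n-M)<\alpha$ for all $R$. For $\sigma\in\{0,1\}$, generate a game $v_\sigma$ by $w(T)=-\sigma$ and $w(T')=0$. The remaining singletons get weight $-1$ inside $T$ and $-M$ inside $T'$. The generators are laminar, so both games are totally balanced.

Let $x^\sigma=\nu(v_\sigma)$. The core constraints give $x^0(T)=0$. In $v_1$, a small transfer from $T$ to $T'$, starting at $0$, makes the excess of every coalition in $\mathcal P^*$ negative. Hence $e(T',x^1)<0$, that is, $x^1(T)<0$.

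If $|T'|=1$, the two games differ only at $T$, so $T\in\mathcal C$. Thus $\mathcal C$ contains the complements of all singletons. By Lemma 9 with $r=0$, it contains the singletons too.

For general $T$, let $\mathcal R$ consist of the coalitions in $\mathcal P^*$ that contain $T'$ or avoid it. We claim that $\mathcal D(\alpha,x^\sigma)=\mathcal R$ in $v_\sigma$. We have $x^\sigma_i\ge-1$ on $T$ and $x^\sigma(T)\le0$. So every $R\in\mathcal R$ satisfies $x^\sigma(R)\le n$ and $v_\sigma(R)\ge-n$, whence $f_R(x^\sigma)\ge\alpha$. Obtain $y$ from $x^\sigma$ by averaging the coordinates in $T'$, which makes them non-negative. The payoffs of $\mathcal R$ are unchanged, and every coalition outside $\mathcal R$ has excess at most $n-M$ at $y$. Lemma 2 proves the claim.

By the claim, $\mathcal C\cap\mathcal R\cap\mathcal D(\beta,x^\sigma)=\mathcal C\cap\mathcal D(\max\{\alpha,\beta\},x^\sigma)$ for every $\beta$. Theorem 1 therefore gives $x^\sigma\in N^*_{\mathbf u}(v_\sigma,\mathcal C\cap\mathcal R)$. The two games agree on $\mathcal R\setminus\{T\}$. If $T\notin\mathcal C$, then $x^0$ and $x^1$ solve the same restricted problem, so they agree on $\mathcal C\cap\mathcal R$. This family contains the singletons of $T$, contradicting $x^0(T)\ne x^1(T)$. ∎

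**Theorem 11.** *(a) If $\mathbf u$ is subadditive, every subfamily of $\mathcal P^*$ containing $\mathcal C_{\mathbf u}(\mathcal E)$ is a common characterization set for $\mathcal G(\mathcal E)$.*

*(b) If $\mathcal E$ is closed under complements, then for every $\mathbf u$, each common characterization set for the totally balanced games in $\mathcal G(\mathcal E)$ contains $\mathcal C_{\mathbf u}(\mathcal E)$.*

*Proof.* Part (a) follows from Lemmata 7(b) and 8, and part (b) from Lemmata 9 and 10. ∎

Under both hypotheses, then, $\mathcal C_{\mathbf u}(\mathcal E)$ is the unique smallest common characterization set. Closing $\mathcal E$ under complements at most doubles its size.

**Example 12.** Let $\mathcal E$ consist of the singletons and their complements. These at most $2n$ coalitions characterize the prenucleolus on $\mathcal G(\mathcal E)$. For the percapita prenucleolus, a common characterization set must contain all $2^n-2$ coalitions.

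In the other direction, let every $u_S$ be $\arctan$, let $v(N)=1$, and let $v$ vanish elsewhere. At the equal split, $f_S$ exceeds the sum of the $f_T$ over every proper partition of $S$. So every coalition is $\mathbf u$-essential in the sense of Dornai and Pintér (2024), whereas Theorem 11(a) needs only the singletons.

For a size-dependent utility, let $\gamma(m)$ be the size of a smallest common characterization set for $\mathcal G(\mathcal E)$, maximized over all $N$ and $\mathcal E$ with $|\mathcal E|\le m$.

**Theorem 13.** *For a size-dependent utility, $\gamma$ is polynomially bounded if and only if $\rho<\infty$. In that case $\gamma(m)=\Omega(m^{\rho+1})$ and $\gamma(m)=O(m^{3\rho+1})$. If the utility is also subadditive, then $\gamma(m)=\Theta(m^{\rho+1})$.*

*Proof.* By Lemmata 7 and 8, the unions of at most $3\rho+1$ members of $\mathcal E$ suffice. In the subadditive case $\rho+1$ members suffice.

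Conversely, take a critical pattern $(a_0;a_1,\dots,a_r)$ with total $k$, and let $b=\lfloor m/(4k)\rfloor\ge2$. Partition a set of $bk$ players into $b$ blocks of size $a_i$ for each $i$. The blocks, the singletons and their complements form a family of at most $m$ coalitions. Choosing one block for each $i$ gives $b^{r+1}$ distinct unions of critical systems. Theorem 11(b) yields $\gamma(m)=\Omega(m^{r+1})$. ∎

## 5 A lexicographic center approach with colour coding

In this section and the next, $u_k(t)=t/q_k$, where the $q_k$ are positive rationals computable in time polynomial in $k$. We fix a constant $c$ and assume that $|\mathcal E|\le n^c$. The notation $O^*$ hides factors polynomial in the input length.

We use colour coding (Alon, Yuster and Zwick, 1995). For every $K$, one can list in time $2^{O(K)}n^{O(1)}$ a family of maps $h\colon N\to\{1,\dots,K\}$ such that each set of at most $K$ players is mapped injectively by one of them.

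**Lemma 14.** *Let $v\in\mathcal G(\mathcal E)$. Given a rational core element $x$ and a rational $d\ne0$ with $d(N)=0$, one can find a maximizer $S$ of $f_S(x)$ subject to $d(S)\ne0$, together with $v(S)$, in time $O^*(2^{O(\kappa(n))})$.*

*Proof.* We first compute $\kappa(n)$. There are at most $n4^j$ patterns of cost $j$ and total less than $n$. Indeed, $j$ has at most $2^j$ compositions, and each of the at most $j/L$ entries of cost $L$ has at most $2^L$ values. Each pattern is tested by at most $2^j$ comparisons in (2). Merging a tail entry into the head lowers the cost by at most $L$. We may therefore try $j=0,1,\dots$ and stop after $L$ consecutive costs without a critical pattern.

Put $K=3\kappa(n)+L$. A *packing* is a family $\Pi$ of disjoint members of $\mathcal E$. If its union is $S$, its *label* is $d(S)$ and its *score* is $\sum_{T\in\Pi}e(T,x)\le e(S,x)$. A nonzero label ensures that $S\in\mathcal P^*$.

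By Lemma 7(a), some maximizer is the union of a packing whose score equals its excess and which satisfies $\sum_{T\in\Pi}\min\{|T|,L\}\le K$. It therefore suffices to maximize the score divided by $q_{|S|}$ over any class of packings with nonzero label that includes all those obeying this bound. The best packing has score exactly $e(S,x)$, so it also gives $v(S)$.

A packing obeying the bound has at most $K/L$ members of size greater than $L$. We enumerate these in $(n^c+1)^{K/L}=2^{O(K)}$ ways. The other members cover at most $K$ players, and we enumerate the maps $h$.

Fix both choices. For $A\subseteq\{1,\dots,K\}$, consider the packings that avoid the chosen large members and whose union is mapped bijectively onto $A$. Store one of highest score, and one of highest score among those with a different label, as far as they exist. For every real $\delta$, the stored pair contains a best packing with label other than $\delta$, if there is one.

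A best packing for $A\ne\emptyset$ with label other than $\delta$ consists of some member $T$ and a best packing for $A\setminus h(T)$ with label other than $\delta-d(T)$. The colours guarantee disjointness. Hence the stored pairs can be computed in order of increasing $|A|$. Finally, we add the large members to each stored packing and take the best result with nonzero label. The total time is $O^*(2^{O(K)})$, and $2^L<2n$. ∎

The passage from such an oracle to the solution is known for the nucleolus (Könemann and Toth, 2020). For the use of a single non-zero constraint, see the work of Ebert and Ellerbrock as described by Aziz and Csáji (2026). We give the details because our oracle works only inside the core.

**Theorem 15.** *For $u_k(t)=t/q_k$ as above and $|\mathcal E|\le n^c$, the $\mathbf u$-prenucleolus of $v\in\mathcal G(\mathcal E)$ can be computed in time $O^*(2^{O(\kappa(n))})$.*

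*Proof.* Let $X_0$ be the core. While $X_{j-1}$ is not a point, let $\mathcal U_j$ be the family of coalitions whose payoff is not constant on it. Put
$$t_j=\min_{x\in X_{j-1}}\max_{S\in\mathcal U_j}f_S(x),$$
and let $X_j$ be the set of minimizers. By Lemma 2, $\nu\in X_j$. Some $S\in\mathcal U_j$ has $f_S=t_j$ throughout $X_j$, since otherwise averaging would lower $t_j$. So the dimension drops in each round, and we reach $\{\nu\}$ within $n-1$ rounds.

A coalition $S$ lies in $\mathcal U_j$ exactly when $d(S)\ne0$ for some $d$ in a basis of the direction space of $X_{j-1}$. To separate in round $j$, first test the explicit core constraints. Then apply Lemma 14 to the basis vectors of rounds $1,\dots,j$. The ellipsoid method optimizes over a rational polyhedron and finds its affine hull with polynomially many separation calls (Grötschel, Lovász and Schrijver, 1988, Chapter 6).

The encoding lengths stay polynomial. Indeed, $X_j\times\{(t_1,\dots,t_j)\}$ is a bounded face of the polyhedron obtained by treating $t_1,\dots,t_j$ as variables, and the inequalities of that polyhedron have polynomial length. ∎

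## 6 The lower bound

We want hard games in which coalition values are easy to compute, so that the difficulty lies in finding the relevant coalitions. Total balancedness ensures this, because it gives
$$v(R)=\min\{x(R):x\in\mathbb R^R,\ x(T)\ge v(T)\text{ for all }T\in\mathcal E,\ T\subseteq R\}\qquad(R\in\mathcal P^*).$$
When the values are easy, the lexicographic center algorithm computes $\nu$ from any characterization set $\mathcal C$ in time polynomial in $|\mathcal C|$ and the input length. A lower bound for computing $\nu$ is then also one for listing a characterization set.

Call a CNF formula *sparse* if each clause has one to three literals, on distinct variables, and each variable occurs at most three times. A 3-CNF formula with $s$ clauses has an equisatisfiable sparse formula with at most $4s$ clauses. It is obtained by replacing repeated variables by copies joined in a cycle of implications (Tovey, 1984).

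**The families $\mathcal F_i$.** Take a sparse formula with $s$ clauses. To each occurrence of a literal assign a triple of players, consisting of:

- a private player, its *selector*;
- one player shared with each complementary occurrence (there are at most two);
- private players to fill any remaining places.

Two triples meet exactly when the occurrences are complementary.

Divide the clauses into groups of sizes $\ell_1,\dots,\ell_r\ge0$, and let $a_i\ge4$ be integers with $a_i>3\ell_i$. Let $H_i$ be a set of $a_i-3\ell_i$ new players, one of whom is the *hub* of group $i$. Let $\mathcal F_i$ consist of all unions of $H_i$ with pairwise disjoint triples, one from each clause of group $i$. Put $\mathcal F=\bigcup_i\mathcal F_i$, and let $V$ be the set of players that occur in members of $\mathcal F$. Then $|V|\le\sum_{i=1}^ra_i+6s$.

The members of $\mathcal F_i$ have size $a_i$ and share a hub, so a packing in $\mathcal F$ uses at most one of them. Call the packing *full* if it uses one for every $i$. A full packing exists if and only if the formula is satisfiable.

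**The penalties $y_j$.** Let $\ell=\max_i\ell_i$. The members of one family meet those of at most $6\ell$ others. Greedy colouring therefore assigns *levels* in $\{1,\dots,6\ell+1\}$ so that different families with intersecting members have different levels. Given a player set $N\supseteq V$ and an integer $M\ge1$, put
$$W_0=M,\qquad D_\lambda=|N|\,W_{\lambda-1},\qquad W_\lambda=2^{3\ell+2}D_\lambda.$$
In a family of level $\lambda$, the hub gets penalty $y_j=D_\lambda$. Its selectors get distinct penalties among $2D_\lambda,4D_\lambda,\dots,2^{3\ell}D_\lambda$. All other players of $N$ get penalty $M$.

Distinct members of one family have different sets of selectors and equally many other players. So for members $T\ne T'$ of a family of level $\lambda$,
$$D_\lambda\le y(T)\le W_\lambda-1,\qquad |y(T)-y(T')|\ge D_\lambda.\tag{4}$$
The bounds on $y(T)$ also hold if $T$ is the only member.

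**Lemma 16.** *Give every member of $\mathcal F$ the same weight $\omega\in\{0,1\}$, and give each singleton $\{j\}$ the weight $-y_j$. Then a certificate for any $R\subseteq V$ can be found in polynomial time.*

*Proof.* Visit the families in order of decreasing level. In each, choose the member $T^*$ with largest $y(T^*)$ among those contained in $R$ and disjoint from earlier choices, if there is one. Complete the chosen sets to a partition of $R$ by singletons.

For a chosen $T^*$ of level $\lambda$, set $p_j=W_{\lambda-1}$ for its players other than the hub. Give the hub the amount that makes $p(T^*)=y(T^*)+\omega$. This amount is at least $y(T^*)+\omega-D_\lambda\ge0$. Set $p_j=0$ for the remaining players.

Let $T\subseteq R$ belong to a family of level $\lambda$. If $T$ meets a chosen set of higher level, the common player is not a hub, and $p(T)\ge W_\lambda\ge y(T)+\omega$. Otherwise $T$ was available when its own family was visited. Then either $T$ was chosen, or by (4) its hub alone receives at least $y(T)+\omega$. Thus $p\ge0$ and $p(T)\ge y(T)+\omega$ in all cases, and $x=p-y$ completes the certificate. ∎

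**Proposition 17.** *Let $n\ge64$. Suppose we are given a critical pattern of total $k<n$ and cost $K$, and a sparse formula with $s\le(K-3)/7$ clauses. In time polynomial in $n$, one can construct a totally balanced game with $2n$ players and at most $(2n)^2$ generators, and a coalition $T_0$, such that $\nu(T_0)=0$ if and only if the formula is satisfiable.*

*Proof.* While two tail entries are at most $3$, merge them. This preserves the cost, as $L\ge6$. If one such entry remains, merge it into the head. We obtain a critical pattern $(a_0;a_1,\dots,a_r)$ with cost at least $K-3$ and with $a_i\ge4$ for $i\ge1$.

For integers $a\ge4$ we have $\lfloor a/4\rfloor\ge a/7$. So we can choose group sizes $\ell_i\le\min\{a_i,L\}/4$ with sum $s$. Construct $\mathcal F$ as above; then $|\mathcal F_i|\le3^{L/4}\le n$. Since $a_0+|V|\le k+6s<2n$, there is a set $N$ of $2n$ players that contains $V$, a disjoint set $T_0$ of size $a_0$, and a further player $b$. Take $M=1+\lceil\max_{j<2n}q_j\rceil$, and generate $v$ by the following weights.

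| Generator | Weight |
|---|---|
| $T\in\mathcal F$, and $N\setminus\{j\}$ for $j\in V$ | $0$ |
| $T_0$ | $-q_k$ |
| $N\setminus T_0$ | $-q_{2n-a_0}$ |
| each remaining singleton $\{j\}$ | $-y_j$ |

There are at most $n^2/4+4n+2$ generators. Their weights have polynomial encoding length and equal their values in $v$.

*Total balancedness.* The vector $0$ lies in the core, and it also certifies $R=N\setminus\{j\}$ for $j\in V$. If $N\setminus T_0\subseteq R\ne N$, give $-q_{2n-a_0}$ to $b$, give $0$ to the rest of $N\setminus T_0$, and give $-M$ to each player of $R\cap T_0$. For every other $R\in\mathcal P^*$, each generator inside $R$ lies in $V$ or avoids $V$. Lemma 16 certifies $R\cap V$, and the generators in $R\setminus V$ are laminar.

*The excesses.* A core element satisfies $x_j\le0$ for $j\in V$, because of $N\setminus\{j\}$. It also satisfies $x(T)\ge0$ for $T\in\mathcal F$, so it vanishes on $V$. Let $\mathcal Z$ consist of the unions of nonempty packings in $\mathcal F$ and the sets $N\setminus\{j\}$, $j\in V$. These receive $0$ throughout the core. At $x=0$, the coalitions outside $\mathcal Z$ are of three kinds.

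- The coalition $N\setminus T_0$ has $\mathbf u$-excess $-1$.
- The union of $T_0$ with a packing that uses the families indexed by $I$ has $\mathbf u$-excess $-q_k/q_{a_0+\sum_{i\in I}a_i}$. This equals $-1$ for a full packing. Otherwise it is less than $-1$, by (2).
- Every other coalition has value at most $-M$, and hence $\mathbf u$-excess less than $-1$.

Suppose the formula is satisfiable, and let $S$ be the union of $T_0$ with a full packing. Apply Lemma 2 to $\mathcal Z$ and the zero vector. It gives $\nu(S)\ge0$ and $\nu(N\setminus T_0)\ge0$. As $\nu(S)=\nu(T_0)$, we get $\nu(T_0)=0$.

Suppose the formula is not satisfiable. Starting at $0$, transfer a small amount from a player of $T_0$ to $b$. The payoffs of $\mathcal Z$ do not change, and all other $\mathbf u$-excesses are now less than $-1$. Lemma 2 gives $f_{N\setminus T_0}(\nu)<-1$, that is, $\nu(T_0)<0$. ∎

The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $2^{o(s)}$ (Impagliazzo, Paturi and Zane, 2001). For arbitrary weights, expensive patterns may be rare and hard to find. We therefore use the following non-uniform version, which concerns all large lengths.

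**(H)** There is $\delta>0$ such that, for all sufficiently large $s$, every Boolean circuit deciding satisfiability of 3-CNF formulas with at most $s$ clauses has at least $2^{\delta s}$ gates.

**Theorem 18.** *Assume (H), let $u_k(t)=t/q_k$ be as in Section 5, and let $c\ge2$. Consider totally balanced games with $2n$ players, at most $(2n)^2$ listed coalitions and input length polynomial in $n$. Computing their $\mathbf u$-prenucleolus, or listing a characterization set, takes time $2^{\Omega(\kappa(n))}/n^{O(1)}$ in the worst case.*

*Consequently, the $\mathbf u$-prenucleolus is computable in polynomial time on the classes $\mathcal G(\mathcal E)$ with $|\mathcal E|\le|N|^c$ if and only if $\kappa(n)=O(\log n)$.*

*Proof.* Suppose an algorithm for either task takes at most $\tau$ steps on these games. Hard-wire a critical pattern of cost $\kappa(n)$. Proposition 17 then gives a circuit of size $(\tau+n)^{O(1)}$ for 3-CNF formulas with at most $\lfloor(\kappa(n)-3)/28\rfloor$ clauses. Hypothesis (H) gives the bound when $\kappa(n)$ exceeds a constant, and otherwise the bound is trivial. A polynomial algorithm thus forces $\kappa(n)=O(\log n)$. The converse is Theorem 15. ∎

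The thresholds in Theorems 13 and 18 differ. Take the last weights of Example 6, equally spaced within each interval. For $\beta=1$ they admit a polynomial algorithm, although common characterization sets need superpolynomial size. For $\beta\ge2$, under (H), the complexity is $2^{\Theta(\log^\beta n)}$ up to polynomial factors.

## 7 Two applications

We return to the two applications of Dornai and Pintér (2024). Hypothesis (H) is not needed here.

**Theorem 19.** *Computing the percapita prenucleolus is strongly NP-hard for totally balanced games given by $O(|N|)$ coalitions that include the essential ones. For these games, no algorithm lists a characterization set in polynomial time unless P = NP. Under ETH, neither task can be done in time $2^{o(|N|)}$.*

*Proof.* Given a sparse formula with $s$ clauses, take $n=\max\{64,8s+6\}$ and the pattern $(1;4,\dots,4)$ with $2s+1$ tail entries. It is critical and has cost $8s+4$, so Proposition 17 applies. Here $\ell\le1$ and $M=2n$. The game therefore has $O(s)$ players and $O(s)$ generators, and its weights are integers of absolute value at most $M(32|N|)^7$. The statements on characterization sets follow from the first paragraph of Section 6. ∎

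The ordinary nucleolus of the same games is computable in polynomial time by Huberman's theorem.

**Theorem 20.** *There is a class of superadditive non-balanced games, given by $O(|N|)$ coalitions that include the essential ones, in which coalition values are computable in polynomial time but computing the prenucleolus is strongly NP-hard. Unless P = NP, no algorithm lists a characterization set for these games in polynomial time.*

*Proof.* Given a sparse formula with $r$ clauses, construct $\mathcal F$ with all $\ell_i=1$ and $a_i=4$. Let $N=V\cup\{b\}$ and $M=r$. Generate $v$ by weight $1$ on $\mathcal F$, weight $r-1$ on $N\setminus\{j\}$ for $j\in V$, and weight $-y_j$ on each singleton $\{j\}$. These weights are polynomially bounded integers.

Every partition of $N$ into generators contains a singleton, so its weight is at most $r-M=0$. Hence $v$ is superadditive. Its core is empty, since the constraints $x_j\le1-r$ on $V$ contradict $x(T)\ge1$ for $T\in\mathcal F$. We have $v(N\setminus\{j\})=r-1$ for $j\in V$, and Lemma 16 gives all other values in polynomial time. Unions of full packings have value $r$, and all other coalitions have value at most $r-1$.

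Let $x$ be the prenucleolus. If the formula is not satisfiable, comparison with $0$ gives $r-1+x_j=e(N\setminus\{j\},x)\le r-1$. So $x_j\le0$ for all $j\in V$.

If the formula is satisfiable, pay a small positive amount to each player of $V$ at the expense of $b$. This makes every excess less than $r$. The union $S$ of a full packing therefore has $x(S)>0$, and $x_j>0$ for some $j\in V$. Thus $x$ decides satisfiability, and any characterization set yields $x$. ∎

## 8 Conclusion

On superadditive balanced games, critical systems measure how much of Huberman's theorem survives the introduction of utilities. For subadditive utilities and complement-closed families they give the smallest common characterization set. For size-dependent weights they also give, under (H), the exact boundary of polynomial-time computability.

Three questions remain open. Without subadditivity we have located the exponent in Theorem 13 only between $\rho+1$ and $3\rho+1$. Our algorithmic results cover linear utilities only. Finally, the lower bound doubles the number of players. This does not affect the dichotomy, but we have matched the exponents of Theorems 15 and 18 only when $\kappa(2n)=O(\kappa(n)+\log n)$, as holds in all cases of Example 6.
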